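# A Short Proof of Yu's Makespan Bound for Multi-Robot Path Planning on Fully Occupied Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m_\ell\times m_s$ grid, with $m_\ell\ge m_s\ge 2$ and $m_\ell\ge 3$, that has a labeled robot on every vertex. The robots move synchronously and may not swap across an edge. Yu proved that any reconfiguration can be completed in $O(m_\ell)$ steps by a plan computable in polynomial time. We give a short, self-contained proof that uses no matching theorem, no sorting network, and no simulation of parallel swaps. It applies one halving induction twice. On a grid of width two, the halves act as queues that trade their misplaced robots in a single pass. On a wider grid, the robots bound for one half are dealt to the columns like cards. The plan is computed in $O(m_\ell^2m_s)$ time. Averaged uniformly over the instances on a grid, its approximation ratios for makespan and for total distance are both $O(1)$.

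## I. Introduction

Automated warehouses and container terminals route many robots through grid-shaped workspaces with little free room. In the extreme case every vertex is occupied, and a robot can advance only if a whole cycle of robots advances with it. The main theorem of Yu [1] says that even then, an $m_\ell\times m_s$ grid with $m_\ell\ge m_s\ge2$ and $m_\ell\ge3$ can be rearranged arbitrarily in $O(m_\ell)$ steps. On a typical instance, this is within a constant factor of the optimum.

The earlier proofs known to us all plan as though neighboring robots could swap, and then simulate each round of swaps by legal moves. The shortest of them, written out by Guo and Yu [2], has three layers. Hall's theorem decomposes the permutation into row and column permutations. Odd–even transposition sort turns these into rounds of swaps. Finally, tilings by small blocks turn each round into legal moves.

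In this work we remove all three layers. The motion model lets a long cycle advance in a single step, so each half of a two-row grid is already a queue. A one-sentence rule for operating the two queues sends every robot to its correct half. Wider grids then need only a count modulo the width. We call the resulting algorithm QueueAndDeal (QaD).

**Contributions.** Our contribution is a simpler proof of the makespan theorem of [1], for all the grid sizes it covers. The proof consists of Lemma 1 and Sec. IV, and invokes no outside result. We also recover the polynomial running time and the optimality guarantees for uniformly random instances. For total distance we bound the mean of the approximation ratio, where [1] compares the cost with the mean optimum. We do not improve the best known makespan constants or running times.

**Organization.** Sec. II reviews earlier proofs and the origins of our tools. Sec. III fixes the model and settles feasibility. Sec. IV proves the main theorem, and Sec. V derives the running time and the optimality guarantees. Sec. VI treats extensions, and Sec. VII concludes.

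## II. Related Work

The SplitAndGroup algorithm of [1] halves the grid, moves every robot into the half containing its goal, and recurses. We keep this outer scheme. In [1], the middle step uses parallel swaps, exchange procedures on paths and trees, a minimum-cost assignment, and an analysis of crossing and overlapping trees. Yu [3] later replaced the trees by an argument based on Hall's theorem, obtaining the running time that we also obtain. Demaine et al. [4] proved the makespan bound by simulating the mesh sorting algorithm RotateSort. Both [3] and [4] go on to give constant-factor makespan approximations in the worst case.

The row–column–row decomposition is classical in permutation routing; see Alon, Chung, and Graham [5] and Szegedy and Yu [6]. Guo and Yu [2] combine it with odd–even sort and computer-optimized plans for small blocks, reaching a makespan of about $4m_\ell+8m_s$ when $m_s\ge3$. McManamon and Yu [7] give general theorems for converting rounds of swaps into legal moves, and recover grid bounds in that framework.

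Our tools also have precedents. The three-rotation exchange in Lemma 1 is due to Yu and Rus [8] and is used in [1], [2], [3], [7]. We need it only to know that finitely many small instances are solvable. The queue rule of Lemma 4 is Hoare's partitioning step [9] carried out on two loops. Loops joined by a cross-or-bypass switch appear in the bubble-memory ladder of Tung, Chen, and Chang [10]. The dealing in Lemma 5 is the standard concentration step of parallel routing [11], recently used for unlabeled atom arrays [12]. Han's recursive "move and smooth" mesh algorithms [13] are similar in spirit. What we believe to be new is the use of the queue rule on a fully occupied grid, and the resulting proof.

## III. Preliminaries

### A. Multi-Robot Path Planning on Grids

By a *grid* we mean an $m_\ell\times m_s$ rectangular grid graph $G=(V,E)$ with $m_\ell\ge m_s\ge2$ and $m_\ell\ge3$. We call it a *strip* of length $m_\ell$ if $m_s=2$, and *wide* otherwise.

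A *configuration* places one labeled robot on each vertex. In one *step*, each robot waits or moves to a neighboring vertex. The result must again be a configuration, and no edge may be traversed in both directions. A solution to an *instance* $(G,X_I,X_G)$ is a sequence of steps leading from configuration $X_I$ to configuration $X_G$. Its *makespan* is the number of steps, and its *total distance* is the number of edge traversals made by all robots.

For $k\ge2$, the boundary of a $2\times k$ rectangle is a cycle through all of its vertices. To *rotate* the rectangle is to advance each of its robots one place clockwise along this cycle. A rotation is a legal step, and so is its reverse. Plans confined to disjoint subgrids can run in parallel.

### B. Feasibility

**Lemma 1.** *Every instance on a grid is solvable. Hence there is a constant $c$ such that every instance with $m_\ell\le5$ can be solved in at most $c$ steps.*

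*Proof.* In a $2\times3$ block, rotate the left square, then the right square, and then the whole block in reverse:

$$
\begin{matrix}1&2&3\\4&5&6\end{matrix}
\quad\longrightarrow\quad
\begin{matrix}4&1&3\\5&2&6\end{matrix}
\quad\longrightarrow\quad
\begin{matrix}4&2&1\\5&6&3\end{matrix}
\quad\longrightarrow\quad
\begin{matrix}2&1&3\\4&5&6\end{matrix}
$$

By rotating the block beforehand and back afterwards, we can thus exchange any two robots that are consecutive on its boundary. These exchanges generate all permutations of the block. Every edge of $G$ lies in such a block and $G$ is connected, so all permutations of $V$ are attainable. Up to renaming the robots, only finitely many instances have $m_\ell\le5$. ∎

## IV. Routing Robots on Grids by Queueing and Dealing

### A. Main Result

**Theorem 2** (Yu [1]). *There is an absolute constant $C$ such that every instance on an $m_\ell\times m_s$ grid, with $m_\ell\ge m_s\ge2$ and $m_\ell\ge3$, has a solution of makespan at most $Cm_\ell$.*

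When $m_\ell\ge6$, split $G$ into *halves* $G_1$ and $G_2$ of sizes $\lfloor m_\ell/2\rfloor\times m_s$ and $\lceil m_\ell/2\rceil\times m_s$. Since $\lfloor m_\ell/2\rfloor\ge3$, the halves of a strip are strips and the halves of a wide grid are wide. To *group* an instance is to bring every robot into the half that contains its goal. It suffices to group quickly.

**Lemma 3.** *Let $\mathcal F$ be the class of strips or the class of wide grids. Suppose that every instance on a grid in $\mathcal F$ with $m_\ell\ge6$ can be grouped in at most $Km_\ell$ steps. Then every instance on a grid in $\mathcal F$ can be solved in at most $3K(m_\ell+m_s)+c$ steps.*

*Proof.* Use induction on $m_\ell+m_s$. Lemma 1 covers $m_\ell\le5$. Otherwise group, and then solve the two halves in parallel. Passing to a half lowers the sum of the sides by at least $\lfloor m_\ell/2\rfloor\ge m_\ell/3$. The makespan is therefore at most

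$$
Km_\ell+3K(m_\ell+m_s-m_\ell/3)+c=3K(m_\ell+m_s)+c. \qquad ∎
$$

### B. Grouping on a Strip with Two Queues

**Lemma 4.** *Every instance on a strip with $m_\ell\ge6$ can be grouped in at most $2m_\ell$ steps.*

*Proof.* Regard the boundary of each half $G_i$ as a queue that runs clockwise from a tail $t_i$ to a head $h_i$, both next to the split line:

$$
\begin{array}{ccccc|ccccc}
\bullet&\to&\cdots&\to&h_1&t_2&\to&\cdots&\to&\bullet\\
\uparrow&&G_1&&&&&G_2&&\downarrow\\
\bullet&\leftarrow&\cdots&\leftarrow&t_1&h_2&\leftarrow&\cdots&\leftarrow&\bullet
\end{array}
$$

Rotating $G_i$ advances its queue and sends its head robot to its own tail. Rotating all of $G$ advances both queues and sends each head robot to the tail of the *other* queue.

Call a robot a *stray* if it is not in the half containing its goal. Each half contains as many goals as robots, so the two halves always contain equally many strays. While strays remain, apply the following *queue rule*.

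> If both head robots are strays, rotate $G$; otherwise rotate a half whose head robot is not a stray.

Call a robot *served* once it has been sent from a head to a tail. The rule always sends a robot to the tail of the half containing its goal, so strays are unserved. In each queue, the served robots stand behind all the unserved ones. While the rule runs, each queue contains a stray, so both head robots are unserved. Every step therefore serves a new robot, and there are only $2m_\ell$ robots. ∎

### C. Grouping on a Wide Grid by Dealing

From now on, draw $G$ with $m_\ell$ rows and with columns $0,\dots,m_s-1$. A *row shuffle* applies an arbitrary permutation within each row, and a *column shuffle* does so within each column.

**Lemma 5.** *Every instance with $m_\ell\ge6$ can be grouped by one row shuffle followed by one column shuffle.*

*Proof.* Let $G_1$ consist of the top $k$ rows. Mark the $km_s$ robots whose goals lie in $G_1$, and number them $0,1,\dots,km_s-1$ row by row according to their current positions. The marked robots of one row carry at most $m_s$ consecutive numbers, which are distinct modulo $m_s$. So a row shuffle can send each marked robot $j$ to column $j\bmod m_s$. Every column then holds exactly $k$ marked robots, and a column shuffle lifts them into the top $k$ rows. The unmarked robots now fill $G_2$. ∎

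For example, on a $6\times3$ grid, with dots for unmarked robots:

$$
\begin{array}{ccc}\cdot&0&\cdot\\1&2&3\\\cdot&\cdot&\cdot\\\hline 4&\cdot&\cdot\\5&6&\cdot\\7&\cdot&8\end{array}
\quad\xrightarrow{\ \text{rows}\ }\quad
\begin{array}{ccc}0&\cdot&\cdot\\3&1&2\\\cdot&\cdot&\cdot\\\hline \cdot&4&\cdot\\6&\cdot&5\\\cdot&7&8\end{array}
\quad\xrightarrow{\ \text{columns}\ }\quad
\begin{array}{ccc}0&1&2\\3&4&5\\6&7&8\\\hline \cdot&\cdot&\cdot\\\cdot&\cdot&\cdot\\\cdot&\cdot&\cdot\end{array}
$$

*Proof of Theorem 2.* By Lemmas 3 and 4, any permutation of a strip of length $n\ge3$ takes at most $6n+12+c$ steps. This proves the theorem for strips.

In a wide grid, two adjacent rows form a strip, as do two adjacent columns. To perform a row shuffle, pair off adjacent rows and permute the resulting strips in parallel. If one row is left over, treat it in a second round together with its neighbor, prescribing the identity on that neighbor. Column shuffles are done in the same way. By Lemma 5, a wide grid with $m_\ell\ge6$ can thus be grouped in at most

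$$4(6m_\ell+12+c)\le(32+c)\,m_\ell$$

steps. A second application of Lemma 3 proves the theorem for wide grids. ∎

## V. Running Time and Solution Quality of QaD

### A. Running Time

Algorithm 1 collects the construction. The finitely many solutions needed in line 1 are stored in advance.

**Algorithm 1: QueueAndDeal$(G,X_I,X_G)$**

1. If $X_I=X_G$, return the empty plan. If $m_\ell\le5$, return the stored solution.
2. Split $G$ into halves $G_1$ and $G_2$.
3. If $G$ is a strip, apply the queue rule until no stray remains.
4. If $G$ is wide, perform the two shuffles of Lemma 5 by calling QaD on strips.
5. Call QaD on $G_1$ and $G_2$, and run the two plans in parallel.

**Proposition 6.** *QaD runs in $O(m_\ell|V|)$ time, which is $O(|V|^2)$.*

*Proof.* Measure the time of a call per vertex of its grid. Choosing and recording one step of the queue rule costs $O(1)$ per vertex. So do line 1, splitting, and computing the two permutations of Lemma 5. For calls on disjoint subgrids, the combined time per vertex is at most the largest of their individual times per vertex. The time per vertex therefore obeys, with different constants, the inequalities used for the makespan in Sec. IV. Hence it is $O(m_\ell)$. ∎

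### B. Average-Case Optimality

Fix a grid, put $N=|V|$, and draw an instance uniformly at random. Call a robot *near* if its start and goal rows differ by less than $m_\ell/400$.

**Lemma 7.** *If $m_\ell\ge400$, the probability that at least half of the robots are near is at most $2^{-N}$.*

*Proof.* Fix $X_I$. A near robot has at most $(2m_\ell/400+1)m_s\le3N/400$ possible goals. Choosing first the set of near robots and then all goals, we count at most $2^N(3/400)^{N/2}N^N$ goal configurations in which at least half of the robots are near. Dividing by $N!\ge(N/e)^N$ gives at most $(e\sqrt3/10)^N<2^{-N}$. ∎

For either objective, the *ratio* of an instance is the cost of the QaD solution divided by the minimum cost. We take it to be $1$ when $X_I=X_G$.

**Theorem 8.** *On every grid, the mean makespan ratio and the mean total distance ratio of QaD, over uniformly random fully occupied instances, are bounded by an absolute constant.*

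*Proof.* The QaD solution has makespan at most $Cm_\ell$, and so has total distance at most $Cm_\ell N$. Taking $C\ge1$, both ratios are always at most $CN^2$. This settles the finitely many grids with $m_\ell<400$.

Let $m_\ell\ge400$. If fewer than half of the robots are near, every solution has makespan at least $m_\ell/400$ and total distance at least $m_\ell N/800$. Both ratios are then at most $800C$. By Lemma 7, each mean is at most $800C+CN^2 2^{-N}=O(1)$. ∎

## VI. Extensions

### A. Grids of Fixed Dimension

**Proposition 9.** *Fix $d\ge2$. Every instance on an $m_1\times\dots\times m_d$ grid with $m_1\ge\dots\ge m_d\ge2$ and $m_1\ge3$ has a solution of makespan $O(m_1)$, where the constant depends on $d$.*

*Proof.* Use induction on $d$, starting from Theorem 2. Every edge still lies in a $2\times3$ block, so Lemma 1 holds with $c$ depending on $d$. Lemma 3 holds for the class of these grids, with the sum of all $d$ sides in place of $m_\ell+m_s$. It remains to group in $O(m_1)$ steps when $m_1\ge6$.

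Take as columns the lines parallel to the first axis, and as rows the slices perpendicular to it. Lemma 5 applies with $m_2\cdots m_d$ in place of $m_s$. A column shuffle takes $O(m_1)$ steps, by Theorem 2 applied in the disjoint $m_1\times m_2$ planes. If $m_2\ge3$, a row shuffle takes $O(m_2)$ steps by induction. If $m_2=2$, cut the grid into boxes of three to five consecutive rows and apply Lemma 1 to them in parallel. ∎

We do not track the dependence on $d$; see [3] for an explicit bound.

### B. Environments with Local Exchanges Only

Yu [1] also considers *well-connected* environments. There the robots occupy a rectangular array of cells, and any set of disjoint exchanges between neighboring cells can be made in constant time. Such an environment need not let a long cycle advance in constant time, so Lemma 4 does not carry over.

Lemmas 3 and 5 do carry over, with rounds of exchanges counted in place of steps. The shuffles must then come from odd–even transposition sort, which realizes any permutation of a line of $n$ items in at most $n$ rounds of disjoint adjacent exchanges (see [5]). This gives makespan $O(m_\ell)$ in that setting too, but the only simplification there is the removal of the matching argument.

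## VII. Conclusion and Future Work

The $O(m_\ell)$ makespan bound for fully occupied grids follows from a queue rule on strips and a count modulo the width, each fed into the same halving induction. We have not optimized constants, and ours are larger than those of [2]. It would be interesting to know whether rotations of long cycles can lower those constants, or shorten the proofs of the worst-case guarantees in [3] and [4].
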